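\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\sgn}{\operatorname{sign}}

\title{Instrumental Variables for Modified Treatment Policies:\\ Sharp Bounds on Blip Functions and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The blip functions of a Structural Nested Mean Model (SNMM) describe how the effect of a modified treatment policy (MTP) varies with history and with the natural value of treatment. \citet{shahn} identified them under exchangeability and under parallel trends, and left instrumental variables open. We treat instruments that are randomized at each of $K$ times and satisfy exclusion in mean. We assume neither monotonicity nor that effects are unrelated to compliance. We assume instead that the mean response to one period's exposure is nearly linear, with a slope that changes slowly over time. Under exact linearity we obtain the sharp identified set of every weighted average of blips. For a binary instrument and a scalar exposure, under nondegeneracy conditions, we find the exact order of the width of the identified set. It is governed by the observable margin $m$, taken uniform over histories, by which mean exposure under encouragement exceeds mean exposure under the MTP. On the scale where total effects are of order one, the width is of order $1/(Km^2)$ for $m\ge K^{-1/4}$, $K^{-1/2}$ for $|m|\le K^{-1/4}$, and $m^2$ for $m\le-K^{-1/4}$. Each blip in the first half of follow-up, conditional on the entire history and the natural value of treatment, is determined on its own scale to the square root of this precision.
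\end{abstract}

\section{Introduction}
A modified treatment policy (MTP) changes the treatment a subject would otherwise have taken, for instance by adding to the dose or by enforcing a minimum level of adherence \citep{haneuse,richardson,diaz}. \citet{shahn} extended Structural Nested Mean Models (SNMMs) to such policies, so that one can ask how their effects depend on history and on the natural dose. That paper works under exchangeability or parallel trends. The first open direction it lists is estimation with instrumental variables.

The classical argument of \citet{robins} does not carry over. It uses the fact that the outcome under no treatment is mean independent of the instrument. The outcome under an MTP is not, because the instrument moves the natural dose on which the policy acts. An MTP also modifies the doses of people whom the instrument does not move, and its blips condition on the natural dose, which is the confounded variable.

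Existing approaches with time-varying instruments restrict how the instrument interacts with the confounders \citep{michael,chen25}, target compliers \citep{sojitra,picchetti}, or give bounds for regimes that do not use natural values \citep{chen23,han}. For point exposures, policy effects have been studied when heterogeneity in the first stage is one dimensional \citep{imbensnewey,tan}. To our knowledge, no instrumental variable theory is available for the blips of a time-varying MTP.

In this paper we provide one. Our main assumption is that, for subjects with a given history and natural dose, a unit of exposure today has nearly the same mean effect as a unit tomorrow. Today's natural dose is a pre-randomization covariate for tomorrow's instrument, so later instruments can deliver the modification that the policy requests today. We show that the sharp bounds are the values of a control problem that keeps account of undelivered modifications. We then solve that problem up to constants, in terms of one observable feature of the first stage.

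Several ingredients are borrowed. Stability over time is a standard substitute for homogeneity across units in panel data \citep{cfhn}. Mean independence and bounded variation assumptions follow \citet{manski} and \citet{manskipepper}, and \citet{mst} characterize instrumental variable bounds by linear programs. The near optimality of linear estimators goes back to \citet{donoho}. Our feedback rule and its analysis follow the ideas of \citet{blackwell} and \citet{hajek}.

Section \ref{sec:notation} gives notation and assumptions, and verifies the assumptions for smooth dynamical systems with arbitrary confounding. Section \ref{sec:iv} gives the sharp bounds. Section \ref{sec:rates} contains the main result, on their width. Section \ref{sec:est} gives an estimator for small modifications that needs no nuisance regressions, and Section \ref{sec:disc} discusses limitations. Proofs are in the Appendix.

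\section{Notation, MTPs, and SNMMs}\label{sec:notation}
We observe $n$ independent and identically distributed subjects. At each time $t=0,\ldots,K-1$ we record covariates $L_t$, an instrument $Z_t$ with finitely many values, and a treatment $A_t$, in that order. A real outcome $Y$ is recorded at time $K$. Overbars denote histories. Put
\[
H_t=(\bar L_t,\bar Z_{t-1},\bar A_{t-1}),\qquad G_t=(H_t,Z_t,A_t),\qquad H_K=(G_{K-1},Y).
\]
By a \emph{model} we mean a system of structural equations for these variables with arbitrary unmeasured common causes, in which $Z_t$ is randomized with probabilities $p_t(z)=P(Z_t=z\mid H_t)>0$. Variables take values in standard Borel spaces. Counterfactual outcomes are integrable, with no restriction on their range.

An MTP $g$ replaces the natural treatment $A_t$ by $A_t^g=g_t(H_t,A_t)$. Let $Y_t(a)=Y(\bar A_{t-1},a,\underline g)$ be the outcome if treatment is left alone before $t$, set to $a$ at $t$, and modified by $g$ afterwards, with instruments assigned as in the study. Then $Y(g)=Y_0(A_0^g)$, $Y_t(A_t)=Y_{t+1}(A_{t+1}^g)$ and $Y_{K-1}(A_{K-1})=Y$. The blips are
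\[
\gamma_t=E[Y_t(A_t)-Y_t(A_t^g)\mid G_t].
\]
These are the blips of \citet{shahn} with the instruments added to the history. Telescoping gives the blip-down identities
\begin{equation}\label{blipdown}
E[Y_t(A_t)\mid G_t]=E\Big[Y-\sum_{j>t}\gamma_j\,\Big|\,G_t\Big],\qquad
v_t\equiv E[Y_t(A_t^g)\mid H_t]=E\Big[Y-\sum_{j\ge t}\gamma_j\,\Big|\,H_t\Big].
\end{equation}
We set $v_K=Y$. For bounded analyst-selected functions $q_t=q_t(G_t)$, define
\[
\theta_q=-\sum_{t=0}^{K-1}E[q_t\gamma_t].
\]
The choice $q_t\equiv1$ gives the total effect $E[Y(g)]-E[Y]$. Other choices give effects at selected times, histories or natural doses, and the coefficients of least squares projections of the blips onto a linear working SNMM.

\paragraph{Assumptions.} Fix an exposure summary $\phi(a)\in\mathbb R^d$ with Euclidean norm $|\phi|\le1$. Write $X_t=\phi(A_t)$, $X_t^g=\phi(A_t^g)$, and $\Delta_t=X^g_t-X_t$ for the requested modification. We assume that there are $\alpha_t$, $b_t$ and $\rho_t(\cdot)$, all depending on $G_t$ in an unspecified way, such that the following hold.
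\begin{description}
\item[(A1) Near linearity within a period.] For every treatment $a$, possibly chosen as a function of $G_t$,
\[
E[Y_t(a)\mid G_t]=\alpha_t+b_t^\top\phi(a)+\rho_t(\phi(a)),
\]
where $\rho_t(0)=0$ and $\rho_t$ is $\kappa$-Lipschitz on the unit ball.
\item[(A2) Instrument validity.] $E[(\alpha_t,b_t)\mid H_t,Z_t]=E[(\alpha_t,b_t)\mid H_t]$.
\item[(A3) Slow variation.] With $b_K=0$, the drift $e_t=b_t-E[b_{t+1}\mid G_t]$ satisfies $|e_t|\le\epsilon_t$.
\end{description}

For a treatment with finitely many levels, (A1) holds with $\kappa=0$ if $\phi$ lists indicators of the non-reference levels. In that case (A2) says exactly that each $Y_t(a)$ is mean independent of $Z_t$ given $H_t$. To justify it, one would argue that $Z_t$ affects later variables, including later natural treatments, only through $A_t$. Assumption (A3) compares the same subjects at adjacent times. It allows effects to differ arbitrarily between subjects who select different doses. The last constant $\epsilon_{K-1}$ simply bounds the last slope.

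The \emph{identified set} of a parameter is the set of its values over all models that satisfy (A1)--(A3) and generate the observed law.

\paragraph{A class of examples.} Suppose that a drug acts through a slowly changing physiological state, and that reminders to take it are randomized daily. Let $U$ be an arbitrary unmeasured variable, which may contain a whole process of time-varying confounders. Let the $Z_t$ be independent of each other and of $U$. An unmeasured finite dimensional state starts at $S_0(U)$ and follows
\begin{equation}\label{state}
S_{t+1}=S_t+K^{-1}\{f_t(S_t)+B_t(S_t)\phi(A_t^+)\},\qquad Y=y(S_K),
\end{equation}
where $A_t^+$ is the treatment received. Given $U$ and the past, the natural treatment is drawn with density $\ell_t(a\mid Z_t,S_t)$ with respect to a probability measure $\lambda_{t,Z_t}$. The covariate $L_t$ is a function of $(U,S_t)$. All of $f_t,B_t,y,\ell_t,\lambda_{t,z}$ may depend on $U$, and $\lambda_{t,z}$ may be a point mass. Thus compliance can be related to individual effects in any way, and defiers are allowed.

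\begin{proposition}\label{prop}
Suppose that $f_t,B_t,y,\ell_t$ and their first two derivatives in the state are continuous and bounded by $M$, that $|B_{t+1}-B_t|\le M/K$, and that $g_t$ depends only on the natural treatment and $L_0$. Then (A1)--(A3) hold with $\kappa=\epsilon_0=\cdots=\epsilon_{K-2}=C/K^2$ and $\epsilon_{K-1}=C/K$, where $C$ depends only on $M$ and the dimensions.
\end{proposition}

In these models blips are $O(1/K)$ and total effects are $O(1)$.

\section{Identification and Estimation Under Instrumental Variable Assumptions}\label{sec:iv}
A \emph{contrast} at time $t$ is a bounded function of $(H_t,Z_t)$ with conditional mean zero given $H_t$. Throughout, $u$ denotes a real contrast and $\zeta$ an $\mathbb R^d$-valued contrast.

\subsection{Point Exposure Setting}
Take $K=1$ and $\kappa=0$, and omit subscripts. By (A2), $E[u\alpha]=E[\zeta^\top b]=0$, so
\[
E[Y(g)]-E[Y]=E[uY]+E[(\Delta-uX+\zeta)^\top b].
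\]
The first term on the right is an observable comparison of the instrument arms. The second involves the part of the requested modification that this comparison fails to deliver. With perfect compliance and a shift policy, that part can be made zero, and we recover the Wald formula. Typically it cannot. Theorem \ref{thm1} below then shows that the identified set grows without limit as the bound $\epsilon_0$ on $|b|$ is relaxed.

\subsection{Time-Varying Treatments}
With several periods, the undelivered modification can be carried forward. Put $\beta_t=E[b_t\mid H_t]$.

\begin{lemma}\label{lem1}
Assume (A1). Let $w$ and $D$ be bounded functions of $H_t$, let $u,\zeta$ be contrasts, and set
\begin{equation}\label{update}
w'=w+u,\qquad D'=D+w\Delta_t-uX_t+\zeta.
\end{equation}
Then
\[
E[w'v_{t+1}+D'^\top(\beta_{t+1}+e_t)\mid H_t]
=wv_t+D^\top\beta_t+E[u\alpha_t+\zeta^\top b_t\mid H_t]+\mathrm{rem}_t,
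\]
where $|\mathrm{rem}_t|\le\kappa E[|u|+|w||\Delta_t|\mid H_t]$. Under (A2) the third term on the right is zero.
\end{lemma}

A \emph{ledger} for $q$ is a sequence of contrasts $(u_t,\zeta_t)$ together with the weights $W_t$ and debts $D_t$ defined by $W_0=0$, $D_0=0$ and
\begin{equation}\label{ledger}
W_{t+1}=W_t+u_t,\qquad D_{t+1}=D_t+(q_t+W_t)\Delta_t-u_tX_t+\zeta_t .
\end{equation}
Requested modifications add to the debt, and reweighting the instrument repays it. The contrast $\zeta_t$ moves debt between arms. Define
\[
\cost=\sum_{t=0}^{K-1}\epsilon_tE|D_{t+1}|,\qquad \mathcal C_q=\inf_{\text{ledgers}}\cost .
\]
These quantities depend only on the law of $G_{K-1}$. When $\kappa=0$ we have $\gamma_t=-b_t^\top\Delta_t$, and summing Lemma \ref{lem1} over $t$ gives
\begin{equation}\label{identity}
E[W_KY]+\sum_tE[D_{t+1}^\top e_t]=\theta_q+\sum_tE[u_t\alpha_t+\zeta_t^\top b_t].
\end{equation}
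Under (A2) and (A3), every ledger therefore gives $|\theta_q-E[W_KY]|\le\cost$. The next theorem says that these inequalities exhaust the information in the data.

\begin{theorem}[Sharp bounds and minimax estimation]\label{thm1}
Fix $K$, $g$ and bounded $q$.
\begin{enumerate}
\item \textbf{Identified set.} Let $\kappa=0$, and suppose that some model satisfying (A1)--(A3) generates the observed law. The identified set of $\theta_q$ is
\[
\Big[\ \sup_{\text{ledgers}}\{E[W_KY]-\cost\},\ \ \inf_{\text{ledgers}}\{E[W_KY]+\cost\}\ \Big].
\]
In particular its width is at most $2\mathcal C_q$.
\item \textbf{Width.} Let $\kappa\ge0$. If the observed law is generated by a model satisfying (A1)--(A3) with each $\epsilon_t$ replaced by $\epsilon_t/2$, then the identified set has width at least $\mathcal C_q$.
\item \textbf{Minimax estimation.} Let $\kappa=0$. Consider all models satisfying (A1)--(A3) in which $G_{K-1}$ has a given known law and the observed outcome satisfies $|Y|\le1$. Put
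\[
\mathcal R_n=\inf\big\{\cost+E|W_K-V|+n^{-1/2}(EV^2)^{1/2}\big\},
\]
with the infimum over ledgers and square integrable functions $V$ of $G_{K-1}$. The minimax mean absolute error for $\theta_q$ lies between $\mathcal R_n/5$ and $\mathcal R_n$. The sample mean $\mathbb P_n[VY]$ has error at most the expression in braces.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app1}.\end{proof}

\section{Rates of Identification}\label{sec:rates}
From now on the instrument is binary, $\phi$ is scalar with values in $[0,1]$, and
\begin{equation}\label{scaling}
\epsilon_0=\cdots=\epsilon_{K-2}=\epsilon,\qquad \epsilon\le\epsilon_{K-1}\le K\epsilon,\qquad 0\le\kappa\le\epsilon .
\end{equation}
Proposition \ref{prop} gives this with $\epsilon=C/K^2$. Define the shortfall of arm $z$ relative to the policy,
\[
s_t(z)=E[X_t^g\mid H_t]-E[X_t\mid H_t,Z_t=z].
\]
We use the following conditions on the observed law, for a constant $c_0>0$, all $t$ and almost all histories.
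\begin{description}
\item[(B1)] $p_t(0),\,p_t(1),\,s_t(0)\ge c_0$.
\item[(B2)] $\operatorname{Var}(X_t^g\mid H_t,Z_t=0)\ge c_0$, and $E[|\Delta_t-uX_t+\zeta|\mid H_t]\ge c_0$ for all contrasts $u,\zeta$.
\end{description}
Condition (B1) says that the policy asks for more exposure than unencouraged subjects take. For policies that lower exposure, one can replace $\phi$ by $1-\phi$ and exchange the arms. Condition (B2) says that the modified dose is not degenerate and that a single period does not already identify the effect. It is used only for lower bounds.

The quantity $-s_t(1)$ is the \emph{margin} by which encouragement exceeds the policy. For $m\in[-1,1]$ define
\[
r=r(K,m)=\begin{cases}\sqrt K/m,& m\ge K^{-1/4},\\ K^{3/4},&|m|\le K^{-1/4},\\ K|m|,& m\le -K^{-1/4}.\end{cases}
\]

\begin{theorem}[Exact order of the identified sets]\label{thm2}
Assume (\ref{scaling}), (B1) and $K\ge4$. There are $c,C>0$, depending only on $c_0$, such that the following hold.
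\begin{enumerate}
\item \textbf{Upper bounds.} Suppose $-s_t(1)\ge m$ almost surely for all $t$. Take any two models that satisfy (A1)--(A3) and generate the observed law. Their conditional policy values and their blips satisfy, almost surely,
\[
|v_t^{(1)}-v_t^{(2)}|\le C\epsilon r^2\quad\text{for all }t,\qquad
|\gamma_t^{(1)}-\gamma_t^{(2)}|\le C\epsilon r\quad\text{for all }t\le K/2 .
\]
\item \textbf{Lower bounds.} Suppose $-s_t(1)\le m$ almost surely for all $t$, and that (B2) holds. Suppose also that the observed law is generated by a model satisfying (A1)--(A3) with each $\epsilon_t$ replaced by $\epsilon_t/2$. Then the identified set of $E[Y(g)]$ has width at least $c\epsilon r^2$. For $t\le K/2$, the identified set of $E[\gamma_t]$ has width at least $c\epsilon r|E\Delta_t|$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices \ref{app2} and \ref{app3}.\end{proof}

When the margin equals $m$ and $|E\Delta_t|$ is bounded away from zero, the two parts match. Table \ref{tab} displays the result for $\epsilon\asymp K^{-2}$.

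\begin{table}[ht]
\centering
\caption{Order of the width of the identified set when $\epsilon\asymp K^{-2}$.}\label{tab}
\begin{tabular}{lccc}
\toprule
& $m\ge K^{-1/4}$ & $|m|\le K^{-1/4}$ & $m\le-K^{-1/4}$\\
\midrule
Policy mean $E[Y(g)]$ & $1/(Km^2)$ & $K^{-1/2}$ & $m^2$\\
Rescaled blip $K\gamma_t$, $t\le K/2$ & $1/(\sqrt K\,m)$ & $K^{-1/4}$ & $|m|$\\
\bottomrule
\end{tabular}
\end{table}

For a fixed positive margin both widths vanish as $K$ grows, and the bound on the blips is uniform over histories and natural doses. The instrument thus recovers the time-varying heterogeneity that an SNMM is meant to describe, with no parametric blip model. No positivity is needed for the modified doses, so threshold policies on a continuous treatment are covered. For a fixed negative margin neither width vanishes, however often the instrument is randomized.

\paragraph{Example.} Let $Z_t$ be a fair coin and $A_t=N_t+Z_t/4$, where the $N_t$ are independent and uniform on $[0,1/4]$ and are part of the confounder $U$. Let $\phi(a)=a$, omit covariates, and consider a shift by $\delta\in[1/16,1/2]$. Then $s_t(0)=\delta+1/8$ and $m=1/8-\delta$. A contrast has the form $u=u_1(2Z_t-1)$. Considering first the mean and then the spread within arms,
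\[
E[|\delta-uX_t+\zeta|\mid H_t]\ge\max\{|\delta-u_1/8|,\ |u_1|/16\}\ge\delta/3 .
\]
Hence (B1) and (B2) hold with $c_0=1/192$. Take any outcome model in Proposition \ref{prop}, with its constant $C$ doubled. For fixed $\delta$, the identified set of the effect of the shift has width of order $1/K$ if $\delta<1/8$, of order $K^{-1/2}$ if $\delta=1/8$, and of order one if $\delta>1/8$.

\section{An Estimator Without Nuisance Regressions}\label{sec:est}
The optimal ledger depends on the law of the treatments. For small modifications, a simple ledger can be built from the randomization probabilities and a lower bound on the first stage. Fix a time $j$ and a function $f(H_j)$ with $|f|\le1$, which may involve earlier natural doses. Consider
\[
\tau_f=E[f(H_j)\{Y(\bar A_{j-1},\underline g)-Y\}],
\]
the $f$-weighted effect of starting the MTP at time $j$. Algorithm \ref{alg} upweights encouragement while a subject is behind the policy, and downweights it while the subject is ahead. We take $\sgn(0)=1$.

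\begin{algorithm}[ht]
\caption{Feedback weighting estimator for a longitudinal MTP}\label{alg}
\begin{algorithmic}[1]
\Require Data; randomization probabilities $p_t$; start time $j$; function $f$; constants $\delta,c_0$
\ForAll{subjects}
\State $w_j\gets1$;\quad $Q_j\gets0$
\For{$t=j,\ldots,K-1$}
\State $R_t\gets1+(2\delta/c_0)\sgn(Q_t)\{Z_t/p_t(1)-(1-Z_t)/p_t(0)\}$
\State $w_{t+1}\gets w_tR_t$;\quad $Q_{t+1}\gets Q_t+X_t^g/R_t-X_t$
\EndFor
\EndFor
\State \Return $\hat\tau_f=\mathbb P_n[f(H_j)(w_K-1)Y]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Feedback weighting]\label{thm3}
Assume (A1)--(A3), (\ref{scaling}) and $|Y|\le1$. Suppose that $p_t(0),p_t(1)\ge c_0$ are known, that $E[X_t\mid H_t,Z_t=1]-E[X_t\mid H_t,Z_t=0]\ge c_0$, and that $|\Delta_t|\le\delta$ with $0<\delta\le c_0^2/4$. Then, with $C$ depending only on $c_0$,
\[
|E\hat\tau_f-\tau_f|\le C\delta K\epsilon,\qquad \operatorname{Var}(\hat\tau_f)\le\frac{e^{CK\delta^2}-1}{n}.
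\]
\end{theorem}
\begin{proof}See Appendix \ref{app4}.\end{proof}

If $\epsilon\asymp K^{-2}$ and $K\delta^2\le1$, the effect is $O(\delta)$ and the root mean squared error is $O\{\delta(1/K+\sqrt{K/n})\}$.

\section{Discussion and Future Work}\label{sec:disc}
Theorem \ref{thm2} has a direct implication for design. To learn about an MTP from an encouragement trial, the encouragement should be randomized often, and it should raise the mean dose by more than the policy does at every history. It need not move every subject on every occasion. The requirement involves only observed variables.

There are several limitations. First, sharpness and the lower bounds are relative to (A1)--(A3), which impose exclusion only in mean. Under stronger assumptions, such as monotonicity or exclusion for each individual, the upper bounds remain valid but might be improved. Second, Theorem \ref{thm2} concerns a scalar exposure, a binary instrument and margins bounded uniformly over histories. Theorem \ref{thm1} covers the other cases when $\kappa=0$, but we have not evaluated the control problem for them. Third, Theorem \ref{thm2} is about identification and does not give a sample size. The variance bound in Theorem \ref{thm3} grows exponentially in $K\delta^2$, as happens for products of density ratios under exchangeability. Orthogonal versions of the ledger, for instruments with unknown assignment probabilities, would also be useful.

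\appendix
\section{Appendix}
\subsection{Proofs of Lemma \ref{lem1} and Theorem \ref{thm1}}\label{app1}
\begin{proof}[Proof of Lemma \ref{lem1}]
Both $w'$ and $D'$ are functions of $G_t$. Also $E[v_{t+1}\mid G_t]=\alpha_t+b_t^\top X_t+\rho_t(X_t)$ and $E[\beta_{t+1}+e_t\mid G_t]=b_t$. So the left side is the conditional mean, given $H_t$, of
\[
w\{\alpha_t+b_t^\top X_t^g+\rho_t(X_t^g)\}+D^\top b_t+(u\alpha_t+\zeta^\top b_t)+\big[w\{\rho_t(X_t)-\rho_t(X_t^g)\}+u\rho_t(X_t)\big].
\]
These four terms give the four terms in the lemma.
\end{proof}

We use the following case of the minimax theorem of \citet{sion}. Let $F$ be a real function on the product of two convex subsets of topological vector spaces, the first compact. If $F$ is affine and continuous in each argument, then $\max\inf F=\inf\max F$, with the maximum over the first set.

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\mathcal E$ be the set of sequences $e=(e_t)$ with $e_t$ a function of $G_t$ and $|e_t|\le\epsilon_t$. It is convex and weakly compact in $L_2$.

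\textbf{Step 1: The drift determines the blips.} In any model satisfying (A1) with $\kappa=0$ and (A3), identity (\ref{blipdown}) gives
\begin{equation}\label{param}
b_t=\sum_{j\ge t}E[e_j\mid G_t],\qquad\gamma_t=-b_t^\top\Delta_t,\qquad\alpha_t=E\Big[Y-\sum_{j>t}\gamma_j\,\Big|\,G_t\Big]-b_t^\top X_t .
\end{equation}
Thus $\theta_q=\theta_q(e)$ is a linear function of $e\in\mathcal E$.

\textbf{Step 2: Every drift arises from a model.} Given $e\in\mathcal E$, define $b_t,\gamma_t,\alpha_t$ by (\ref{param}). Generate $L_t$, the natural treatments and $Y$ from their observed conditional laws given the past, using independent uniform variables collected in an unmeasured $U$. Then alter the outcome equation as follows. If the received treatment first differs from its natural value at time $j$, and equals $a$ there, the outcome is $\alpha_j+b_j^\top\phi(a)$. This is a valid structural equation, because natural values are functions of $U$ and the past. The observed law is unchanged.

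On $\{a\ne A_t\}$, (A1) holds by construction. On $\{a=A_t\}$ it holds at $t=K-1$ by (\ref{param}). For earlier $t$, backward induction gives
\[
E[Y_t(A_t)\mid G_t]=E[\alpha_{t+1}+b_{t+1}^\top X_{t+1}^g\mid G_t]=E\Big[Y-\sum_{j>t}\gamma_j\,\Big|\,G_t\Big]=\alpha_t+b_t^\top X_t .
\]
So the model satisfies (A1) with $\kappa=0$ and has drift $e$. Call $e$ \emph{feasible} if it also satisfies (A2). The feasible set is convex, and its image under $\theta_q$ is the identified set.

\textbf{Step 3: Duality.} Let $F(e;u,\zeta)$ be the left side of (\ref{identity}). It is affine and weakly continuous in $e$. It is affine in the contrasts, and continuous for their supremum norm. The last sum in (\ref{identity}) is linear in the contrasts, and vanishes for all of them exactly when (A2) holds. Hence $\inf_{u,\zeta}F$ equals $\theta_q(e)$ for feasible $e$ and $-\infty$ otherwise. On the other hand, $\max_eF=E[W_KY]+\cost$. The minimax theorem gives the upper endpoint and shows that it is attained. Changing the signs of $q$ and of the ledger gives the lower endpoint. This proves part 1.

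\textbf{Step 4: Width.} Apply part 1 with the observed outcome replaced by zero, for which $e=0$ is feasible. This gives a feasible $e^*$ with $\theta_q(e^*)=\mathcal C_q$. By linearity $\pm e^*/2$ are feasible too. Add the corresponding outcome of Step 2 to the outcome of the model assumed in part 2. The added term is zero when no treatment is modified, so the observed law is unchanged. The coefficients in (A1) add. The two resulting models therefore satisfy (A1)--(A3), and their values of $\theta_q$ differ by $\mathcal C_q$.

\textbf{Step 5: Minimax risk.} The bias of $\mathbb P_n[VY]$ is at most $\cost+E|W_K-V|$, and its variance is at most $EV^2/n$. For the lower bound, apply the minimax theorem to
\[
E[(W_K-V)\mu]+E[V\mu']+\sum_tE[D_{t+1}^\top e_t].
\]
Here we maximize over $e\in\mathcal E$ and functions $\mu,\mu'$ of $G_{K-1}$ with $|\mu|\le1$ and $E\mu'^2\le1/n$, and we minimize over $V$ and the contrasts. The value is $\mathcal R_n$. At a maximizer the infimum is finite. This forces $\mu=\mu'$, and forces $e$ to be feasible for any outcome with $E[Y\mid G_{K-1}]=\mu$. It also gives $\theta_q(e)=\mathcal R_n$.

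Take $Y\in\{-1,1\}$ with conditional mean $\pm\mu/2$, and drift $\pm e/2$. By linearity these are two models in the class, with $\theta_q=\pm\mathcal R_n/2$. Each observed law has $\chi^2$ divergence $E\mu^2/4\le1/(4n)$ from the law with conditional mean zero. The two sample laws are thus within total variation distance $(e^{1/4}-1)^{1/2}<3/5$. The two risks of any estimator sum to at least $(1-3/5)\mathcal R_n$, which proves part 3.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}, upper bounds}\label{app2}
In the next three subsections, $c$ and $C$ denote positive constants depending only on $c_0$. Note that $c_0\le1/2$, $|s_t(z)|\le1$ and $\sqrt K\le r\le K$.

\begin{lemma}\label{lem2}
Let $Q_t$ be an adapted real process started at zero. Suppose that its increments $\xi_t=Q_{t+1}-Q_t$ satisfy $|\xi_t|\le B$, $E[\xi_t^2\mid H_t]\le\sigma^2$ and $\sgn(Q_t)E[\xi_t\mid H_t]\le-\eta<0$, with $\eta B\le\sigma^2$. Then $E|Q_t|\le4\sigma^2/\eta$ for all $t$.
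\end{lemma}
\begin{proof}
Put $a=\eta/(4\sigma^2)$, so that $a\eta\le aB\le1/4$. For $|y|\le1/4$ we have $\cosh(x+y)\le\cosh x+y\sinh x+y^2\cosh x$. Also $|\sinh x|\ge\cosh x-1$. Therefore
\[
E[\cosh(aQ_{t+1})\mid H_t]\le(1-\tfrac34a\eta)\cosh(aQ_t)+a\eta .
\]
By induction $E\cosh(aQ_t)\le4/3$, and so $a^2EQ_t^2\le2/3$.
\end{proof}

\begin{proof}[Proof of part 1]
In each model $|b_t|\le\sum_j\epsilon_j\le2K\epsilon$, so $|\gamma_t|\le3K\epsilon$. If $m<-c_0/8$ then $r\ge c_0K/8$, and the result follows from (\ref{blipdown}). Assume $m\ge-c_0/8$ and put
\[
\eta=\min\{\max(m,K^{-1/4}),\,c_0/8\},\qquad\nu=(\eta-m)_+\le c_0/4,\qquad x=4K\nu+\sqrt K/\eta .
\]
If $m\ge K^{-1/4}$ then $\nu=0$, and otherwise $K\nu\le K^{3/4}+K|m|\le2r$. Hence $1\le x\le Cr$.

\textbf{Step 1: Tracking a reduced policy.} Fix a start time $j$, condition on $H_j$, and take deterministic $\nu_t\in[\nu,\nu+c_0/2]$. Then $s_t(1)-\nu_t\le-\eta$ and $s_t(0)-\nu_t\ge\eta$. Start from $w_j=1$ and $Q_j=0$. Let $\pi_t$ give probability $1-\eta/4$ to arm 1 if $Q_t\ge0$, and to arm 0 otherwise. Set
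\[
R_t=\pi_t(Z_t)/p_t(Z_t),\qquad w_{t+1}=w_tR_t,\qquad Q_{t+1}=Q_t+X_t^g/R_t-X_t-\nu_t .
\]
Let $\tilde E$ denote expectation under the law with density $w_K$, in which $\pi_t$ replaces $p_t$. The increment $\xi_t$ of $Q_t$ has mean
\[
\tilde E[\xi_t\mid H_t]=\sum_z\pi_t(z)\{s_t(z)-\nu_t\}.
\]
Since $|s_t(z)-\nu_t|\le11/8$ and $\eta\le1/16$, we get $\sgn(Q_t)\tilde E[\xi_t\mid H_t]\le-\eta/2$. Moreover $|\xi_t|\le6/\eta$, and $\tilde E[\xi_t^2\mid H_t]\le2\sum_zp_t(z)^2/\pi_t(z)+8\le16/\eta$. Lemma \ref{lem2} gives
\[
E[w_t|Q_t|\mid H_j]\le128/\eta^2 .
\]

\textbf{Step 2: Starting with a credit.} Let $k\in\{0,x\}$. If $k=x$, require $j\le K-2x/c_0$. Put $k_t=(k-c_0(t-j)/2)_+$, so that $k_K=0$ and $\sum_{t\ge j}k_{t+1}\le x^2/c_0$. Use Step 1 with $\nu_t=\nu+k_t-k_{t+1}$, and define $D_t=w_t(Q_t-k_t)$.

Apply the update (\ref{update}) to $(w_t,D_t)$ with $u=(R_t-1)w_t$ and $\zeta=(R_t-1)D_t$. It yields $w'=w_{t+1}$ and
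\[
D'=R_tD_t+w_tX_t^g-w_{t+1}X_t=D_{t+1}+\nu w_{t+1}.
\]
By (A2), $E[w_{t+1}b_t\mid H_t]=w_t\beta_t$.

For the rest of the proof, let $v_t,b_t,\beta_t,e_t$ denote the differences between the two models. Then $v_K=\beta_K=0$ and $|e_t|\le2\epsilon_t$. The remainders in Lemma \ref{lem1} differ by at most $6\kappa w_t$. Summing that lemma over $t\ge j$ gives
\begin{equation}\label{credit}
|v_j-k\beta_j|\le2\sum_{t\ge j}\epsilon_t\Big(\frac{128}{\eta^2}+k_{t+1}\Big)+6K\kappa+\nu\sum_t\|\beta_t\|_\infty
\le C\epsilon x^2+\nu\sum_t\|\beta_t\|_\infty .
\end{equation}

\textbf{Step 3: Solving for the slopes.} Let $\Gamma$ be the maximum of $\|\beta_t\|_\infty$ over $t\le K-2x/c_0$, or zero if there is no such $t$. At most $2x/c_0$ times $t<K$ remain, and for each of them $\|\beta_t\|_\infty\le4K\epsilon$. As $K\nu\le x/4$, the right side of (\ref{credit}) is at most $C\epsilon x^2+x\Gamma/4$.

Subtracting the cases $k=0$ and $k=x$ gives $x\Gamma\le C\epsilon x^2+x\Gamma/2$. Hence $\Gamma\le C\epsilon x$. The case $k=0$ now gives $|v_j|\le C\epsilon x^2$ for every $j$.

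Finally let $t\le K/2$. If $t+1\le K-2x/c_0$, then $|b_t|\le2\epsilon+\Gamma\le C\epsilon x$. Otherwise $x\ge cK$, and $|b_t|\le4K\epsilon\le C\epsilon x$. The two blips differ by at most $|b_t|+2\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}, lower bounds}\label{app3}
By Theorem \ref{thm1}(2), it suffices to bound the cost of every ledger from below, including ledgers with large weights of both signs. The proof quantifies a tradeoff. Weight placed on the unencouraged arm adds to the mean debt, while removing weight from that arm leaves the noise in $X_t^g$ unbalanced.

\begin{proof}[Proof of part 2]
Consider bounded adapted pairs $(w_t,D_t)$, $t_0\le t\le t_1$, each obtained from the previous one by (\ref{update}). Put $T=t_1-t_0\ge1$ and $\Sigma=\sum_{t=t_0}^{t_1}\|D_t\|_1$, where $\|\cdot\|_1=E|\cdot|$. Steps 1--4 show that
\begin{equation}\label{claim}
\Sigma\ge c\,\|w_{t_0}\|_1\,r(T,m)^2 .
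\end{equation}
As $w_t$ is a martingale, $\|w_t\|_1$ is nondecreasing. Condition (B2), applied at each history to the contrasts divided by $w_t$, gives
\begin{equation}\label{basic}
c_0\|w_t\|_1\le\|D_t\|_1+\|D_{t+1}\|_1 .
\end{equation}
In Steps 1 and 2, expectations are conditional on $H_t$, we use the notation of (\ref{update}), and $s=s_t(Z_t)$. Then $Ew'=w$ and $ED'=D+E[w's]$. Fix $x\ge1$.

\textbf{Step 1: Noise.} Let $y=(x^{2/3}w,D)$ and $y'=(x^{2/3}w',D')$. Choose a unit vector $\omega$ with $\omega^\top y=|y|$, and put $J=|y'|-\omega^\top y'\ge0$. Then
\[
E|y'|-|y|\ge EJ-E|w's|.
\]
Suppose first that $w\ne0$ and $|D|\le x^{2/3}|w|$. Write $y'=(w'/w)y+(0,\xi)$, where $\xi=D'-Dw'/w$. The component of $y'$ orthogonal to $\omega$ has length at least $|\xi|/\sqrt2$, and $|y'|\le\sqrt2x^{2/3}|w'|+|\xi|$. With $\vartheta=x^{-1/3}/2$, and reading $0/0$ as zero,
\[
J\ge\frac{|y'|^2-(\omega^\top y')^2}{2|y'|}\ge\frac{\xi^2}{4|y'|}\ge\vartheta|\xi|-\vartheta^2|y'|\ge\frac\vartheta2|\xi|-\frac12|w'| .
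\]
On $\{Z_t=0\}$, $w'$ is constant and $\xi$ equals a constant plus $wX_t^g-w'X_t$. For a variable in $[0,1]$, the mean absolute deviation from any point is at least the variance. So (B2) gives $E[|\xi|\mid Z_t=0]\ge c_0|w|-|w'|$ on that arm. With $c_1=c_0^2/4$ we obtain
\[
EJ\ge c_1x^{-1/3}|w|-E[|w'|\mathbf 1\{Z_t=0\}].
\]
In the remaining case $x^{-1/3}|w|\le|D|/x$, and we use $J\ge0$. In both cases,
\begin{equation}\label{noise}
E|y'|-|y|\ge c_1x^{-1/3}|w|-|D|/x-E\big[|w'|(\mathbf 1\{Z_t=0\}+|s|)\big].
\end{equation}

\textbf{Step 2: Shortfall.} We have
\[
xw+D=E[(x-s)w'+D']=E[(1-s/x)(xw'+D')+sD'/x].
\]
Here $1-s/x\ge0$, and $(s/x)|xw'+D'|\ge s|w'|-|D'|/x$. Taking absolute values gives
\begin{equation}\label{short}
E|xw'+D'|-|xw+D|\ge E[s|w'|]-2E|D'|/x .
\end{equation}

\textbf{Step 3: A potential that must grow.} Put $C_1=3/c_0$, $c_2=c_1/(2C_1+2)$, $m_-=\max(-m,0)$ and
\[
F_t(x)=x\,E\Big[(x^{4/3}w_t^2+D_t^2)^{1/2}+C_1|xw_t+D_t|\Big],\qquad h(x)=\tfrac12c_1x^{-1/3}+m_-,
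\]
where the expectation is now unconditional. Add $C_1$ times (\ref{short}) to (\ref{noise}). The coefficient of $|w'|$ is $\chi=C_1s-|s|-\mathbf 1\{Z_t=0\}$. By (B1), $\chi\ge1$ on arm 0.

If $m\le0$, then $\chi\ge|m|$ on both arms, so $E[\chi|w'|\mid H_t]\ge|m||w|$. If $0<m\le c_2x^{-1/3}$, then $\chi\ge-(C_1+1)m\ge-1$ on arm 1. Because $w'$ has conditional mean $w$,
\[
E[|w'|\mathbf 1\{Z_t=1\}\mid H_t]\le|w|+E[|w'|\mathbf 1\{Z_t=0\}\mid H_t].
\]
Hence $E[\chi|w'|\mid H_t]\ge-(C_1+1)m|w|\ge-\frac12c_1x^{-1/3}|w|$. In either case,
\begin{equation}\label{grow}
F_{t+1}(x)\ge F_t(x)+xh(x)\|w_t\|_1-C(\|D_t\|_1+\|D_{t+1}\|_1)\qquad\text{if }m\le c_2x^{-1/3}.
\end{equation}

\textbf{Step 4: Shrinking the scale.} The triangle inequality gives $F_t(x)\ge x^2\|w_t\|_1$. On $x\ge1$ the function $F_t$ is locally Lipschitz, with $|F_t'(x)|\le C_2(x\|w_t\|_1+\|D_t\|_1)$ for a constant $C_2\ge1$. Define, backwards in time,
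\[
x_{t_1-1}=1,\qquad x_t=x_{t+1}+h(x_{t+1})/(2C_2).
\]
Since $h\le2$, we have $x_t\le2x_{t+1}$. Therefore
\[
F_t(x_t)-F_t(x_{t+1})\le x_{t+1}h(x_{t+1})\|w_t\|_1+\|D_t\|_1 .
\]

Suppose $m\le c_2T^{-1/4}$. If $m>0$, then $x_t^{4/3}-x_{t+1}^{4/3}\le1$, so $x_t\le T^{3/4}$. Thus (\ref{grow}) applies at every $x_{t+1}$, whatever the sign of $m$, and
\[
F_t(x_t)\le F_{t+1}(x_{t+1})+C(\|D_t\|_1+\|D_{t+1}\|_1).
\]
By (\ref{basic}), $F_{t_1-1}(1)\le C\Sigma$. Summing over $t$ gives $x_{t_0}^2\|w_{t_0}\|_1\le C\Sigma$. As $h$ is decreasing, $x_{t_0}\ge Th(x_{t_0})/(2C_2)$. So $x_{t_0}\ge c\max(T^{3/4},Tm_-)=c\,r(T,m)$, which proves (\ref{claim}) in this case.

Now suppose $m>c_2T^{-1/4}$, so that $r(T,m)^2\le T/m^2$. If $m>c_2$, summing (\ref{basic}) proves (\ref{claim}). Otherwise let $\tau=\lfloor(c_2/m)^4\rfloor\in[1,T]$. Apply the previous case to $\lfloor T/\tau\rfloor$ consecutive intervals of length $\tau$, which share only endpoints. Since $\|w_t\|_1$ is nondecreasing,
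\[
\Sigma\ge c\|w_{t_0}\|_1(T/\tau)\tau^{3/2}\ge c\|w_{t_0}\|_1T/m^2 .
\]
This completes the proof of (\ref{claim}).

\textbf{Step 5: The total effect.} For a ledger with $q_t\equiv1$, the pairs $(1+W_t,D_t)$ follow (\ref{update}) and start from $(1,0)$. By (\ref{claim}) and (\ref{scaling}), its cost is at least $c\epsilon r^2$.

\textbf{Step 6: A single blip.} Fix $t\le K/2$, and take $q_t=1$ and $q_j=0$ for $j\ne t$. Now let $\Sigma=\sum_{j=1}^K\|D_j\|_1$. From $t_0=\lceil3K/4\rceil$ onwards, $(W_j,D_j)$ follows (\ref{update}). Since $K-t_0\ge K/8$, we have $r(K-t_0,m)\ge cr$. So (\ref{claim}) and monotonicity give $\|W_j\|_1\le C\Sigma/r^2$ for every $j\le t_0$. By (\ref{ledger}),
\[
ED_{j+1}-ED_j=E[W_{j+1}s_j(Z_j)]+\mathbf 1\{j=t\}E\Delta_t .
\]
Put $D_j=0$ for $j\le0$ and $k=\lceil r/4\rceil$, so that $t+k\le t_0$. For $1\le i\le k$,
\[
\|D_{t+i}\|_1+\|D_{t+1-i}\|_1\ge|E\Delta_t|-Ci\Sigma/r^2 .
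\]
Summing over $i$ gives $\Sigma\ge k|E\Delta_t|-C\Sigma$. Thus the cost is at least $c\epsilon r|E\Delta_t|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}\label{app4}
\begin{proof}
We have $E[R_t\mid H_t]=1$ and $|R_t-1|\le2\delta/c_0^2\le1/2$. Hence $E(w_K-1)^2\le(1+4\delta^2/c_0^4)^K-1$, which gives the variance bound.

The increment of $Q_t$ is $\{\Delta_t-(R_t-1)X_t\}/R_t$, which is at most $B=6\delta/c_0^2$ in absolute value. Under the law with density $w_K$, its conditional mean is
\[
E[\Delta_t\mid H_t]-(2\delta/c_0)\sgn(Q_t)\{E[X_t\mid H_t,Z_t=1]-E[X_t\mid H_t,Z_t=0]\}.
\]
Multiplied by $\sgn(Q_t)$, this is at most $-\delta$. Lemma \ref{lem2} with $\sigma=B$ gives $E[w_t|Q_t|\mid H_j]\le C\delta$.

Put $D_t=w_tQ_t$. The pairs $(w_t,D_t)$ follow (\ref{update}) with $u=(R_t-1)w_t$ and $\zeta=(R_t-1)D_t$. The remainder in Lemma \ref{lem1} is at most $C\kappa\delta w_t$. Summing that lemma gives
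\[
|v_j-E[w_KY\mid H_j]|\le C\delta\Big(\sum_t\epsilon_t+K\kappa\Big)\le C\delta K\epsilon .
\]
Since $\tau_f=E[f(H_j)(v_j-Y)]$, the bias bound follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
\begin{proof}
Constants here depend on $M$ and the dimensions.

\textbf{Step 1: Smoothness given $U$.} Fix $U$. Let $V_t(s)$ be the mean outcome from state $s$ at time $t$ when $g$ is applied from $t$ onwards. Then $V_K=y$. With $F_t(s,a)=f_t(s)+B_t(s)\phi(g_t(a))$,
\[
V_t(s)=V_{t+1}(s)+\sum_zp_t(z)\int\big[V_{t+1}(s+F_t(s,a)/K)-V_{t+1}(s)\big]\,\ell_t(a\mid z,s)\,\lambda_{t,z}(da).
\]
Let $N_t=\|\nabla V_t\|_\infty+\|\nabla^2V_t\|_\infty$. The bracket and its gradient are $O(N_{t+1}/K)$, so
\[
\|\nabla V_t-\nabla V_{t+1}\|_\infty\le CN_{t+1}/K.
\]
In the Hessian of $V_t$, the terms with a derivative on $\ell_t$ are also $O(N_{t+1}/K)$. The other terms combine into an average of the Hessians of $s\mapsto V_{t+1}(s+F_t(s,a)/K)$. Each of these has norm at most $\|\nabla^2V_{t+1}\|_\infty+CN_{t+1}/K$. Hence $N_t\le(1+C/K)N_{t+1}$, and so $N_t\le C$ for all $t$.

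\textbf{Step 2: The coefficients.} Put $S_t'=S_t+f_t(S_t)/K$ and
\[
\alpha_t^U=V_{t+1}(S_t'),\qquad b_t^U=K^{-1}B_t(S_t)^\top\nabla V_{t+1}(S_t').
\]
Then $E[Y_t(a)\mid U,G_t]=V_{t+1}(S_t'+B_t(S_t)\phi(a)/K)$ equals $\alpha_t^U+b_t^{U\top}\phi(a)$ plus a function of $\phi(a)$ that vanishes at zero and is $C/K^2$-Lipschitz on the unit ball. Taking conditional means given $G_t$ proves (A1), with $(\alpha_t,b_t)=E[(\alpha_t^U,b_t^U)\mid G_t]$.

The pair $(\alpha_t^U,b_t^U)$ is a function of $(U,H_t)$, which is independent of $Z_t$. This proves (A2). Finally, $S_t$, $B_t$ and $\nabla V_{t+1}$ each change by $O(1/K)$ in one period. So $|b_t^U-b_{t+1}^U|\le C/K^2$ for $t\le K-2$, and $|b_{K-1}^U|\le C/K$. Taking conditional means given $G_t$ proves (A3).
\end{proof}

\end{document}
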